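# Markov Decision Processes with Arbitrary Rewards and a Watching Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite Markov decision process whose rewards are chosen by an opponent that follows the trajectory through a finite-state monitor. The monitor may be partial, noisy, or delayed. Regret is measured on the realized rewards, against the best steady state. The agent knows the dynamics, observes the monitor and past reward functions, and can always steer the system back to its initial configuration. For every such monitor we determine the optimal long-run average regret $V$, and we show that the minimax regret over $T$ steps is $VT+O(T^{2/3})$. For memoryless monitors, $V=0$ exactly when two conditions hold: the independence property of Burke's theorem, in every steady state, and a generalization of aperiodicity. Both can be checked in polynomial time. When they hold, one algorithm that neither knows the monitor nor sees its signals has regret $O(\sqrt T\log^{3/2}T)$. If the signals reach the opponent one step later, it becomes undecidable whether a no-regret policy exists, even when all transition probabilities are positive.

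*Key words:* Markov decision processes; no-regret algorithms; imperfect monitoring; quasi-reversibility; undecidability

## 1. Introduction.

In a repeated decision problem, an agent can asymptotically match the best fixed action in hindsight, whatever the rewards (Hannan [15]). This holds even if the opponent who chooses the rewards sees everything that the agent has done. The reason is that the agent randomizes afresh at each step, so that its past does not reveal the outcome of its next draw.

In a Markov decision process (MDP), the state carries earlier draws into the present. Even-Dar et al. [13] and Yu et al. [26] obtained no-regret algorithms for ergodic MDPs against an *oblivious* opponent, which sees nothing. Yu et al. also gave two counterexamples, one with an opponent that sees the last action and one with a periodic MDP. They closed by asking what regret is achievable between complete ignorance and complete information. They singled out opponents with delayed information, and opponents with imperfect monitoring, such as those that see only visits to certain states.

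This paper answers that question. One might expect any steady flow of information about the trajectory to rule out vanishing regret. The following example shows otherwise.

**Example 1.1 (A Watched Queue).** The agent controls the service rate of a queue with a finite buffer. Rewards depend arbitrarily on the queue length and the service rate. If the opponent sees the customers arrive, every policy suffers linear regret. If it instead sees all the customers leave, whether served or turned away, the agent can keep its regret of order $\sqrt T$, up to logarithms. The details are in §3.

The explanation is Burke's theorem [6]: in steady state, the queue length is independent of past departures. This property, a form of quasi-reversibility (Kelly [17]), turns out to be necessary for vanishing regret under every memoryless monitor.

Later work on online MDPs without resets has treated bandit feedback (Neu et al. [21]), optimization over stationary distributions (Dick et al. [12]), and communicating MDPs (Chandrasekaran and Tewari [9], Dai et al. [11]). It does not bound the realized regret against an opponent that watches the trajectory. The same is true of the recent near-optimal bounds for episodic problems (Kulkarni et al. [18], Zhang [27]), where the rewards of an episode are fixed before it starts. For fully informed opponents, Mannor and Shimkin [20] relax the baseline. Policy regret (Arora et al. [3], Cesa-Bianchi et al. [7]) uses a different, counterfactual baseline. In the theory of regret under partial monitoring (Rustichini [24]), it is the agent whose observations are limited. We keep the baseline of [26] and limit the observations of the opponent, whose memory and computation are unrestricted.

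All our results assume known finite dynamics whose initial configuration can be revisited. Except in §5, we rely on the agent observing the monitor. Our contributions are the following:

- A formula for the optimal average regret $V$ under every finite-state monitor, and a policy that attains it almost surely. The number $V$ can be computed to any accuracy, and the minimax regret is either $O(T^{2/3})$ or linear.
- A polynomial-time criterion for $V=0$ under memoryless monitors. It shows that the two counterexamples of [26], suitably generalized, are the only obstructions. When both are absent, a single algorithm has regret $O(\sqrt T\log^{3/2}T)$.
- A proof that $V=0$ still suffices for vanishing regret when only the rewards along the trajectory are observed.
- A proof that no algorithm decides whether $V=0$ once noisy signals are delayed by one step.

We define the model in §2 and describe the two obstructions in §3. Section 4 determines the optimal regret, and §5 treats memoryless monitors. On-trajectory rewards are considered in §6 and delayed signals in §7. Section 8 lists what remains open.

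## 2. Problem definition.

The MDP has a finite state set $S$, a finite action set $A$, and transition probabilities $P(s'\mid s,a)$. We write $Z=S\times A$ and $z_t=(s_t,a_t)$.

A *monitor* consists of a finite set $M$ of internal states, a finite set $Y$ of signals, and a kernel $K(s',m',y\mid s,m,a)$ whose marginal on $s'$ is $P(s'\mid s,a)$. We call $\omega=(s,m)$ a *configuration*. The initial configuration $\omega_0$ is fixed, and both players know $\omega_0$ and $K$. Step $t=0,1,\dots$ proceeds as follows:

(i) The opponent selects $r_t:Z\to[0,1]$ as a function of $y_0,\dots,y_{t-1}$ and its private randomization.

(ii) The agent, without seeing $r_t$, selects $a_t$ and earns $r_t(z_t)$.

(iii) The pair $(\omega_{t+1},y_t)$ is drawn from $K(\cdot\mid\omega_t,a_t)$.

(iv) The agent observes $r_t$, $\omega_{t+1}$, and $y_t$.

A *policy* is any randomized rule for selecting actions from past observations. A *plan* is a policy that ignores the rewards.

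The monitor is *memoryless* if $M$ is a singleton, in which case we write $K(s',y\mid s,a)$. A constant signal gives an oblivious opponent. A delay of $d$ steps is modeled by letting $m$ store the last $d$ signals and emitting the oldest. If the monitor is a deterministic function of the trajectory, as when it reports visits to given states after a delay, the agent can compute $m_t$ and $y_t$ by itself.

### 2.1. Assumptions.

A configuration is *reachable* from another if some sequence of actions leads to it with positive probability. Let $\Omega$ be the set of configurations reachable from $\omega_0$.

**Assumption 2.1 (Return).** *Every state occurs in some configuration in $\Omega$, and $\omega_0$ is reachable from every configuration in $\Omega$.*

**Remark 2.1.** For a memoryless monitor, this says that the MDP is communicating. The same holds with a delay, provided that the buffer is initially filled with the signals of some path that ends in $s_0$. These initial signals tell the opponent nothing. Individual policies may be periodic or have several recurrent classes.

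Under Assumption 2.1, uniformly random actions induce irreducible chains on $\Omega$ and on $S$. Let $\pi$ be the stationary distribution of the latter, let $\pi_{\min}=\min_s\pi(s)>0$, and put $x^\circ(s,a)=\pi(s)/|A|$.

### 2.2. Regret.

For a distribution $x$ on $Z$, write $x(s)=\sum_a x(s,a)$. The polytope of *steady states* is

$$X=\Big\{x\in\Delta(Z):\ x(s')=\sum_{s,a}x(s,a)P(s'\mid s,a)\ \text{ for all }s'\Big\}.$$

**Definition 2.1 (Regret).** The regret and the minimax regret are

$$R_T=\max_{x\in X}\sum_{t=0}^{T-1}\langle r_t,x\rangle-\sum_{t=0}^{T-1}r_t(z_t),\qquad R_T^*=\inf_{\text{policy}}\ \sup_{\text{opponent}}\mathbb E[R_T].$$

A policy is a *no-regret policy* if $\limsup_T R_T/T\le0$ almost surely against every opponent.

In a uniformly ergodic MDP, $R_T/T$ is the steady-state regret of [26]. The other two notions of regret in that paper then differ from it by $O(1/T)$ for every realized reward sequence.

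### 2.3. Exposure.

Let $\|\cdot\|_{\rm TV}$ be half the $\ell_1$ norm. For distributions $x$ and $\xi$ on $Z$,

$$\max_{r\in[0,1]^Z}\langle r,x-\xi\rangle=\|x-\xi\|_{\rm TV}.\tag{1}$$

Suppose that the initial configuration is drawn from a distribution $b$ and that the agent follows a plan. Let $\xi_t$ be the conditional law of $z_t$ given $y_0,\dots,y_{t-1}$.

**Definition 2.2 (Exposure).** The $n$-step exposure of $x\in X$ is

$$e_n(x;b)=\min_{\text{plan}}\sum_{t=0}^{n-1}\mathbb E\|\xi_t-x\|_{\rm TV}.$$

We write $e_n(x)$ when $b$ is the point mass at $\omega_0$.

The exposure is the value of a linear program. For a signal word $w$ of length $t<n$, let $q_w(\omega,a)$ be the probability that the first $t$ signals form $w$ and that $(\omega_t,a_t)=(\omega,a)$. Let $|q_w|$ be the total mass of $q_w$. The program is

$$\begin{aligned}\min_{q\ge0}\quad&\frac12\sum_{|w|<n}\ \sum_{s,a}\Big|\sum_m q_w(s,m,a)-|q_w|\,x(s,a)\Big|\\ \text{subject to}\quad&\sum_a q_\emptyset(\omega,a)=b(\omega),\qquad \sum_a q_{wy}(\omega',a)=\sum_{\omega,a}q_w(\omega,a)K(\omega',y\mid\omega,a).\end{aligned}\tag{2}$$

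Every plan gives a feasible $q$. Conversely, a feasible $q$ is realized by drawing $a_t$ in proportion to $q_w(\omega_t,\cdot)$.

**Definition 2.3 (Ambiguity and Concealment).** A set $U\subseteq\Omega$ is *ambiguous* if there is one signal word $w$ such that every element of $U$ is reachable from $\omega_0$ by a path that emits $w$. Let $\mathcal B$ be the set of distributions with ambiguous support. A steady state $x$ *can be concealed* if, for some $b\in\mathcal B$, some plan started from $b$ has $\xi_t=x$ almost surely for all $t$.

## 3. Two obstructions.

In this section the monitor is memoryless. For a distribution $x$ on $Z$, put

$$K_x(s',y)=\sum_{s,a}x(s,a)K(s',y\mid s,a),\qquad \nu_x(y)=\sum_{s'}K_x(s',y).$$

In the first counterexample of [26], the opponent sees an action that predicts the next state, and it places the reward elsewhere. The following condition excludes this.

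**Condition 3.1 (Independence).** *For every $x\in X$, $s'\in S$, and $y\in Y$, we have $K_x(s',y)=x(s')\nu_x(y)$.*

In the second counterexample, two states alternate. The opponent receives no information, but it never loses its initial knowledge of the state. This can also happen in an aperiodic chain. Suppose that a binary state flips with probability $1/2$ and that the signal reports whether it flipped. Condition 3.1 holds, yet the opponent always knows the state. The next condition excludes both cases.

**Condition 3.2 (Ambiguity).** *Every set of two states is ambiguous.*

For an oblivious opponent, Condition 3.1 is automatic, and Condition 3.2 says that the chain induced by uniform actions is aperiodic.

**Example 3.1 (The Queue).** Let $S=\{0,\dots,N\}$ with $N\ge1$. At most one event occurs in each step. A customer arrives with probability $\lambda>0$, and is turned away if $s=N$. If $s>0$, a service is completed with probability $\mu_a>0$, where $\lambda+\mu_a<1$.

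Let $y=1$ if a customer is served or turned away, and $y=0$ otherwise. For $x\in X$ and $s<N$, the flows between $s$ and $s+1$ balance, so that

$$K_x(s,1)=\sum_a\mu_a\,x(s+1,a)=\lambda x(s).$$

Also $K_x(N,1)=\lambda x(N)$. Hence Condition 3.1 holds. From $s_0=0$, every state is reachable by a path that emits $N$ zeros, so Condition 3.2 holds too.

If the signal reports arrivals instead, then $K_{x^\circ}(0,1)=0<\lambda\pi(0)$, and Condition 3.1 fails.

**Example 3.2 (Watched States).** Let $y_t=s_t$ if $s_t$ lies in a set $W$, and let $y_t$ be blank otherwise. Condition 3.1 becomes

$$\sum_a x(s,a)P(s'\mid s,a)=x(s)\,x(s')\qquad\text{for all }x\in X,\ s\in W,\ s'\in S.$$

That is, in every steady state, the process is back in equilibrium one step after a watched visit.

## 4. The optimal regret.

We now return to a general finite-state monitor.

### 4.1. Algorithm description.

The algorithm works in phases. In each phase it picks a steady state by online gradient ascent (Zinkevich [28]) and exposes that steady state as little as possible. The use of one linear criterion per phase goes back to Blackwell [5], and the use of returns to a fixed state to Shimkin and Shwartz [25].

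**Algorithm 1 (Least Exposure).** Take any $x_1\in X$. In phase $k=1,2,\dots$:

(i) (*Return.*) Play uniformly random actions until the configuration is $\omega_0$.

(ii) (*Run.*) For $n_k=\lceil\sqrt k\rceil$ steps, follow a plan that attains $e_{n_k}(x_k)$. Let $g_k$ be the sum of the reward functions of these steps.

(iii) (*Update.*) Let $x_{k+1}$ be the Euclidean projection of $x_k+g_k/k$ onto $X$.

### 4.2. Results.

**Theorem 4.1 (Optimal Regret).** *Suppose that Assumption 2.1 holds. Then the quantity*

$$V=\max_{x\in X}\ \lim_{n\to\infty}\frac{e_n(x)}n$$

*is well defined, and there are constants $C_0$ and $C$, depending only on the MDP and the monitor, with the following properties.*

(a) *For every policy there is an opponent such that $\mathbb E[R_T]\ge VT-C_0$ for all $T$.*

(b) *Against every opponent, Algorithm 1 satisfies $\mathbb E[R_T]\le VT+CT^{2/3}$ for all $T$, and $\limsup_T R_T/T\le V$ almost surely.*

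**Corollary 4.1 (No Regret and Concealment).** *Under Assumption 2.1, the following are equivalent:*

(i) *a no-regret policy exists;*

(ii) $V=0$;

(iii) $R_T^*=O(T^{2/3})$;

(iv) *every steady state can be concealed.*

*Moreover, for rational data, $V$ can be computed to any prescribed accuracy.*

**Remark 4.1.** By Equation (1), $e_n(x)$ is the value of a repeated game with an informed controller. Renault [23] proved that the normalized values of such games converge. We need the stronger fact that $e_n(x)$ is linear in $n$ up to a constant, uniformly in $x$. The difficulty is that the opponent's posterior need not forget its initial value (Kaijser [16]).

The proof rests on three lemmata, which are proved in the appendix. The first overcomes this difficulty: the agent can manufacture any posterior in $\mathcal B$ exactly, in bounded expected time. Its stopping time is an analog of the strong stationary times of Aldous and Diaconis [2].

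**Lemma 4.1 (Manufacturing a Posterior).** *Under Assumption 2.1 there is a constant $C_0$, computable for rational data, with the following property. Let $b\in\mathcal B$, and let the agent play uniform actions from any configuration in $\Omega$. Then it has a randomized stopping time $\tau$ with $\mathbb E[\tau]\le C_0$ such that, given $\tau$ and $y_0,\dots,y_{\tau-1}$, the configuration $\omega_\tau$ has law $b$.*

**Lemma 4.2 (Linear Growth).** *Under Assumption 2.1, the limit $\bar e(x)=\lim_n e_n(x)/n$ exists and is 1-Lipschitz in total variation. For all $x\in X$ and all $n$,*

$$|e_n(x)-n\bar e(x)|\le C_0.$$

**Lemma 4.3 (Exact Concealment).** *Under Assumption 2.1, $\bar e(x)=0$ if and only if $x$ can be concealed.*

**Proof of Theorem 4.1.** By Lemma 4.2, the maximum that defines $V$ is attained at some $x^*$.

*Step 1: The lower bound.* Fix a policy. We define a deterministic opponent recursively. Once $r_0,\dots,r_{t-1}$ have been specified as functions of the signals, the conditional law $\xi_t$ is determined, because $a_t$ does not depend on $r_t$. Let $r_t$ be the indicator of $\{z:x^*(z)>\xi_t(z)\}$.

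Against this opponent the rewards are functions of the signals, so the policy acts as a plan. Therefore

$$\mathbb E[R_T]\ge\sum_{t<T}\mathbb E\langle r_t,x^*-\xi_t\rangle=\sum_{t<T}\mathbb E\|\xi_t-x^*\|_{\rm TV}\ge e_T(x^*)\ge VT-C_0.$$

*Step 2: One run.* Let $\mathcal H_k$ be generated by the opponent's randomization and the entire history up to the start of run $k$. Let $D_k$ be the sum of $\langle r_t,x_k\rangle-r_t(z_t)$ over this run.

Given $\mathcal H_k$, the run has the law of the chosen plan started at $\omega_0$. Each of its reward functions is determined by $\mathcal H_k$ and the earlier signals of the run. By Equation (1) and Lemma 4.2,

$$\mathbb E[D_k\mid\mathcal H_k]\le e_{n_k}(x_k)\le n_kV+C_0.\tag{3}$$

*Step 3: Summing over phases.* The Euclidean diameter of $X$ is at most $\sqrt2$. For projected gradient ascent with steps $1/k$ and arbitrary vectors $g_k$, the bound of [28] reads

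$$\max_{x\in X}\sum_{k\le J}\langle g_k,x-x_k\rangle\le J+\sum_{k\le J}\frac{\|g_k\|_2^2}{2k}.\tag{4}$$

Here $\|g_k\|_2^2\le4|Z|k$, so the right-hand side is at most $(1+2|Z|)J$.

Let $J$ be the number of runs begun before step $T$. Since $\sum_{k<J}n_k\le T$, we have $J\le J_T:=\lceil1+(3T/2)^{2/3}\rceil$. Let $\rho_k$ be the duration of the $k$th return, and let

$$W_j=\sum_{k\le j}\big(D_k-\mathbb E[D_k\mid\mathcal H_k]\big).$$

Each return step contributes at most one to the regret. Completing the last run changes the regret by at most $n_J\le J$, and $\sum_{k\le J}n_k\le T+J$. Equations (3) and (4) therefore give

$$R_T\le VT+(3+2|Z|+C_0)J_T+\sum_{k\le J_T+1}\rho_k+\max_{j\le J_T}|W_j|.\tag{5}$$

The expectations $\mathbb E[\rho_k]$ are bounded, by irreducibility. The martingale $W$ has increments of variance at most $n_k^2\le4k$, so Doob's inequality bounds the expectation of the last term by $O(J_T)$. This proves the bound in expectation.

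Finally, the series $\sum_k\mathbb E[\rho_k]/k^{3/2}$ and $\sum_k n_k^2/k^3$ converge. By martingale convergence and Kronecker's lemma, the last two terms of Equation (5) are almost surely $o(J_T^{3/2})=o(T)$. □

**Proof of Corollary 4.1.** Since $|R_T|\le T$, part (a) and Fatou's lemma give $\mathbb E[\limsup_T R_T/T]\ge V$ against some opponent. Together with part (b), this shows that (i), (ii), and (iii) are equivalent. Lemma 4.3 shows that (ii) and (iv) are equivalent.

To approximate $V$, maximize $e_n(x)/n$ over a finite rational $\epsilon$-net of $X$, using the program (2). By Lemma 4.2 the error is at most $\epsilon+C_0/n$. □

## 5. Memoryless monitors.

The program (2) has size exponential in $n$, and it depends on the monitor. For memoryless monitors, vanishing regret can be obtained without it whenever it can be obtained at all.

### 5.1. Algorithm description.

Fix a horizon $T\ge3$, and put $\eta=(T\log T)^{-1/2}$ and $L=\lceil\log^2T\rceil$. The target at step $t$ is the leader regularized by a logarithmic barrier (Abernethy et al. [1]):

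$$x_t=\arg\max_{x\in X}\Big\{\eta\sum_{j<t}\langle r_j,x\rangle+\sum_{z\in Z}\log x(z)\Big\}.\tag{6}$$

The agent keeps the opponent's posterior at $x_t$ by rejection sampling, a device borrowed from the shrinking dartboard algorithm of Geulen et al. [14]. After a rejection, it moves at random until the opponent has lost track of it.

**Algorithm 2 (Scramble and Follow).** Begin with a scramble.

(i) (*Scramble.*) Play uniform actions for $L$ steps. If the time is then $t$, start following with probability $\pi_{\min}x_t(s_t)/\pi(s_t)$. Otherwise, scramble again.

(ii) (*Follow.*) At step $t$, play $a$ with probability $x_t(s_t,a)/x_t(s_t)$. At time $t+1$, keep following with probability $e^{-\eta}x_{t+1}(s_{t+1})/x_t(s_{t+1})$. Otherwise, scramble.

We call these two random decisions *tests*. The algorithm solves one convex program per step. It uses $P$, but it uses neither the monitor nor the signals.

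### 5.2. Results.

**Theorem 5.1 (No-Regret Criterion).** *Suppose that the monitor is memoryless and that Assumption 2.1 holds.*

(a) *A no-regret policy exists if and only if Conditions 3.1 and 3.2 hold. For rational data, this can be decided in polynomial time.*

(b) *If both conditions hold, then against every opponent Algorithm 2 satisfies*

$$\mathbb E[R_T]\le c\,\big(|S||A|+\pi_{\min}^{-1}\big)\sqrt T\log^{3/2}T+C_1,$$

*where $c$ is an absolute constant and $C_1$ depends only on the MDP and the monitor. Restarted with horizons $3,4,5,\dots$, the algorithm is a no-regret policy.*

(c) *For every $x\in X$,*

$$V\ge\frac16\sum_{s',y}\big|K_x(s',y)-x(s')\nu_x(y)\big|.$$

*If Condition 3.2 fails, then $V\ge\pi_{\min}$.*

**Remark 5.1.** The criterion is unchanged if the signals are hidden from the agent, because Algorithm 2 does not use them.

**Remark 5.2.** If $|A|\ge2$, rewards that depend only on the action already force regret $\Omega(\sqrt T)$ (Cesa-Bianchi and Lugosi [8]). In that case the minimax regret under a memoryless monitor is either of order $\sqrt T$, up to logarithms, or linear.

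To measure how well a scramble works, let $Q_s(w,s')$ be the probability that $L$ uniform actions from state $s$ emit the word $w$ and end in $s'$. Write $Q_s(w)=\sum_{s'}Q_s(w,s')$, and put

$$\varphi_L=\max_s\frac12\sum_{w,s'}\big|Q_s(w,s')-Q_s(w)\pi(s')\big|.$$

**Proposition 5.1 (Expected Regret Bound).** *Suppose that the monitor is memoryless and that Assumption 2.1 and Condition 3.1 hold. From every initial state and against every opponent, Algorithm 2 satisfies*

$$\mathbb E[R_T]\le\frac{|Z|\log T}\eta+\eta T+1+L\Big(1+\frac{1+\eta T}{\pi_{\min}}\Big)+2T^2\varphi_L.$$

We use two lemmata. The first is standard. It also shows that the test in Step (ii) has a valid probability.

**Lemma 5.1 (Stability of the Leader).** *The points (6) satisfy $e^{-\eta}\le x_{t+1}(z)/x_t(z)\le e^\eta$ for all $z$, and*

$$\max_{x\in X}\sum_{t<T}\langle r_t,x-x_t\rangle\le\frac{|Z|\log T}\eta+\eta T+1.$$

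**Lemma 5.2 (Forgetting).** *Under Assumption 2.1 and Conditions 3.1 and 3.2, $\varphi_L$ decays exponentially in $L$.*

**Proof of Proposition 5.1.** Let

$$F=\#\{t<T:\ \text{the agent is scrambling at }t\}+\sum_{t<T:\ \text{following at }t}\big(\langle r_t,x_t\rangle-r_t(z_t)\big).$$

Then $R_T$ is at most $F$ plus the bound of Lemma 5.1.

*Step 1: An idealized process.* Modify the process so that, at the end of each scramble and before its test, the state is replaced by an independent draw from $\pi$.

View a scramble as a single transition from its first state to its signal word and last state. The modification changes this transition by at most $\varphi_L$ in total variation. Given the word and the last state, the states and actions inside the scramble affect neither $F$ nor later play. There are at most $T$ scrambles and $|F|\le T$. Hence the modification changes $\mathbb E[F]$ by at most $2T^2\varphi_L$. We work with the modified process from now on.

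*Step 2: The posterior.* Let $\mathcal F_t$ be generated by the opponent's randomization, the signals $y_0,\dots,y_{t-1}$, and the outcomes of the tests made at times up to and including $t$. It determines $r_t$, $x_t$, and whether the agent is following at step $t$.

We claim that, whenever the agent is following, $s_t$ has conditional law $x_t(\cdot)$ given $\mathcal F_t$. We argue by induction.

If a scramble has just ended, the state has law $\pi$ before the test. The test is then passed with probability $\pi_{\min}$, and Bayes' rule gives the posterior $x_t(\cdot)$.

Otherwise the agent was following at step $t-1$, so $z_{t-1}$ has law $x_{t-1}$ given $\mathcal F_{t-1}$. By Condition 3.1, $s_t$ has law $x_{t-1}(\cdot)$ given $\mathcal F_{t-1}$ and $y_{t-1}$. The test is then passed with probability $e^{-\eta}$, and the posterior is again $x_t(\cdot)$. This proves the claim.

*Step 3: Counting scrambles.* By the claim, the sum in $F$ has expectation zero. The expected number of failed tests in Step (ii) is at most $\eta T$. So the expected number of passed tests in Step (i) is at most $1+\eta T$.

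Each test in Step (i) is passed with conditional probability $\pi_{\min}$. The expected number of scrambles, including an unfinished one, is therefore at most $1+(1+\eta T)/\pi_{\min}$. Each scramble lasts $L$ steps. □

**Proof of Theorem 5.1.** For part (b), Lemma 5.2 and the choice $L=\lceil\log^2T\rceil$ show that $T^2\varphi_L$ is bounded. Proposition 5.1 then gives the stated bound.

With restarts, the regret is at most the sum of the regrets of the epochs. The regret of epoch $k$ is at most $k+2$ in absolute value, and its conditional expectation given the past is at most $o(k)$. The first $k$ epochs take order $k^2$ steps. The strong law for martingales yields $\limsup_T R_T/T\le0$ almost surely.

For part (c), fix $x\in X$ and any plan. Write $x\otimes\nu$ for the distribution $x(s')\nu(y)$, and put $\Delta=\|K_x-x\otimes\nu_x\|_{\rm TV}$. Kernels contract total variation, so

$$\Delta\le\|K_x-K_{\xi_t}\|_{\rm TV}+\|K_{\xi_t}-x\otimes\nu_{\xi_t}\|_{\rm TV}+\|\nu_{\xi_t}-\nu_x\|_{\rm TV}\le2\|\xi_t-x\|_{\rm TV}+\|K_{\xi_t}-x\otimes\nu_{\xi_t}\|_{\rm TV}.$$

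The last term is the conditional expectation, given $y_0,\dots,y_{t-1}$, of the distance between the state marginals of $\xi_{t+1}$ and $x$. Taking expectations and summing over $t$ gives $n\Delta\le3e_{n+1}(x)$. Hence $V\ge\Delta/3$.

If Condition 3.2 fails, then under any plan started at $s_0$, every $\xi_t$ gives zero mass to some state. Hence $\|\xi_t-x^\circ\|_{\rm TV}\ge\pi_{\min}$ at every step.

The equivalence in part (a) follows from (b), (c), and Corollary 4.1. It remains to check the two conditions efficiently.

Condition 3.2 is a reachability question in the graph on $S\times S$ whose edges are pairs of transitions with a common signal.

For Condition 3.1, note that $X$ contains the strictly positive point $x^\circ$. The cone over $X$ therefore has nonempty interior in the linear space defined by the balance equations. So the condition holds if and only if each quadratic form

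$$x\mapsto K_x(s',y)\sum_z x(z)-x(s')\nu_x(y)$$

vanishes on that space. It suffices to evaluate these forms on the vectors of a basis and on their pairwise sums. □

## 6. Learning from on-trajectory rewards.

Consider again a general finite-state monitor, and suppose that the agent observes only $r_t(z_t)$ in place of $r_t$. A watching opponent could bias the usual importance-weighted estimates (Auer et al. [4]) by placing rewards where it knows that the agent is absent. Exact concealment prevents this.

**Corollary 6.1 (On-Trajectory Rewards).** *Suppose that Assumption 2.1 holds and that the agent observes the configurations, the signals, and only its own rewards. A no-regret policy exists if and only if $V=0$. In that case there is one with $\mathbb E[R_T]=O(T^{3/4})$ against every opponent.*

The proof is in the appendix.

## 7. Delayed signals.

Now let a memoryless kernel $K(s',y\mid s,a)$ generate signals that the agent sees at once and that the opponent receives one step late. In this section $y_t$ denotes the signal generated at step $t$. Thus $m_t=y_{t-1}$, and $r_t$ depends on the signals up to $y_{t-2}$.

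The delay gives the agent time to counteract a revealing signal, provided that the required correction is a valid probability. This is enough to rule out any analog of Theorem 5.1(a).

**Theorem 7.1 (Undecidability).** *No algorithm decides, given a finite MDP and a memoryless signal kernel with rational entries, whether a no-regret policy exists when the signals reach the opponent with a delay of one step. This holds even for MDPs with two actions and strictly positive transition probabilities.*

We reduce from a problem about probabilistic automata. Such an automaton has states $1,\dots,d$, a finite alphabet $\Gamma$, rational stochastic matrices $B_\ell$ for $\ell\in\Gamma$, and a vector $f\in\{0,1\}^d$. Let $\mathbf e_1$ be the first unit row vector, and let $B_w$ be the product of the matrices along a word $w$. The acceptance probability of $w$ is $\psi(w)=\mathbf e_1B_wf$.

For each fixed $\epsilon\in(0,1/2)$, no algorithm distinguishes automata with $\psi(w)>1-\epsilon$ for some $w$ from automata with $\psi(w)\le\epsilon$ for all $w$ (Condon and Lipton [10], Madani et al. [19]). We take $\epsilon=1/10$.

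### 7.1. Construction.

The actions are $\pm1$. The states are a *decision state* $\star$ and the *memory states* $(k,c,i)\in\{\pm1\}^2\times\{1,\dots,d\}$. The action matters only at $\star$. For a state-action pair $z$, put

$$\big(\theta(z),\beta(z)\big)=\begin{cases}(a/4,\ a/2),&z=(\star,a),\\ (k,\ -cf(i)/2),&z=((k,c,i),a).\end{cases}$$

The transition probabilities are

$$P(\star\mid z)=\frac12,\qquad P\big((k',c',i')\mid z\big)=\frac{1+k'\beta(z)}{8d}\ge\frac1{16d}.\tag{7}$$

The signals are *blank*, *leak*, $(\text{start},\sigma)$, and $(\ell,\sigma)$, where $\sigma=\pm1$ and $\ell\in\Gamma$. Let $\delta=1/(32d(41+2|\Gamma|))$.

Given $z$ and a nonblank signal, the next state is $\star$ with probability $1/2$. Otherwise it is a memory state $(k',c',i')$ with independent coordinates, where $k'$ has mean $\theta(z)$. The remaining data are as follows.

| Signal | Probability of the signal | Mean of $c'$ | Law of $i'$ |
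|---|---|---|---|
| leak | $\delta$ at $(\star,+1)$, $39\delta$ at $(\star,-1)$, $0$ elsewhere | $0$ | $i'=1$ |
| $(\text{start},\sigma)$ | $\delta$ everywhere | $\sigma\theta(z)$ at $\star$, $-\sigma\theta(z)$ elsewhere | $i'=1$ |
| $(\ell,\sigma)$ | $0$ at $\star$, $\delta$ elsewhere | $\sigma c$ | $B_\ell(i,\cdot)$ |

The nonblank signals have total probability at most $1/(32d)$. We define $K(s',\text{blank}\mid z)$ so that $\sum_yK(s',y\mid z)=P(s'\mid z)$. By Equation (7), it is strictly positive.

The initial configuration is $(\star,\text{blank})$. Assumption 2.1 holds. Moreover, the whole of $\Omega$ is ambiguous: a blank transition can lead to any state, and the signal generated at the following step has not yet been delivered.

### 7.2. Analysis.

Call a distribution *balanced* if it gives probability $1/2$ to the state $\star$. For a balanced distribution on $Z$, define

$$u=\mathbb E[a\mid s=\star],\qquad v=4\,\mathbb E[k\mid s\ne\star],\qquad h(j)=\mathbb E[c\,\mathbf 1_{\{i=j\}}\mid s\ne\star].$$

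We regard $h$ as a row vector.

**Lemma 7.1 (Posterior Updates).** *Given any signal, the law of the next state is balanced. If the current pair has a balanced law with statistics $(u,v,h)$, then the statistics $(v'_y,h'_y)$ of the next state given the signal $y$ are*

$$\begin{array}{lll}y=\text{leak}:&v'_y=\dfrac{(1+u)-39(1-u)}{(1+u)+39(1-u)},&h'_y=0,\\[8pt] y=(\text{start},\sigma):&v'_y=(u+v)/2,&h'_y=\sigma(u-v)\,\mathbf e_1/8,\\[2pt] y=(\ell,\sigma):&v'_y=v,&h'_y=\sigma hB_\ell.\end{array}$$

*Moreover, $h'_{\rm blank}=0$, and*

$$\sum_y\Pr(y)\,v'_y=u-hf,\qquad\sum_y\Pr(y)\,h'_y=0.\tag{8}$$

**Proof of Theorem 7.1.** By Corollary 4.1, it suffices to show that every steady state can be concealed if $\psi\le1/10$ everywhere, and that some steady state cannot be concealed if $\psi(w)>9/10$ for some $w$.

*Step 1: The control is forced.* Let $x\in X$ and $p=\mathbb E_x[a\mid s=\star]$. By Equation (7), $x$ is balanced, has $h=0$, and satisfies $x(k,c,i)=(1+kp/4)/(8d)$. Every $p\in[-1,1]$ occurs for some $x\in X$.

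Let $\mathcal G_t$ be generated by $m_0,\dots,m_t$, that is, by the signals generated before step $t$. This is what the opponent knows at step $t+1$. For $t\ge1$, the law of $z_t$ given $\mathcal G_t$ is balanced. Let $(u_t,v_t,h_t)$ be its statistics.

We have $\mathbb E[\beta(z_t)\mid\mathcal G_t]=(u_t-h_tf)/4$. By Equation (7), $s_{t+1}$ has conditional law $x(\cdot)$ given $\mathcal G_t$ if and only if

$$u_t=p+h_tf.\tag{9}$$

*Step 2: An accepted word prevents concealment.* Suppose that $\psi(w)>9/10$, and that some plan conceals a steady state with $p=19/20$. Then Equation (9) holds for all $t\ge1$.

Consider the signals blank, leak, and $(\text{start},+1)$, followed by the letters of $w$, each with $\sigma=+1$. This sequence has positive probability. We apply Lemma 7.1 along it.

- After the blank, $h=0$, so $u=p$.
- After the leak, $v=0$ and $h=0$, so again $u=p$.
- After the start signal, $h=p\,\mathbf e_1/8$.
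- After the letters of $w$, $h=p\,\mathbf e_1B_w/8$.

At this point Equation (9) requires

$$u=p\Big(1+\frac{\psi(w)}8\Big)>\frac{19}{20}\cdot\frac{89}{80}>1,$$

which is impossible.

*Step 3: Otherwise every steady state can be concealed.* Suppose that $\psi\le1/10$ everywhere. Fix $x\in X$, and put $\gamma=1-|p|$.

Draw a fictitious pair $z_{-1}$ from $x$, whose statistics are $(p,p,0)$. Let $b$ be the law of the resulting configuration $(s_0,y_{-1})$. Then $b\in\mathcal B$, because $\Omega$ is ambiguous. Starting from $b$, the plan draws its action at a memory state $s$ in proportion to $x(s,\cdot)$. At $\star$, it draws an action with mean given by Equation (9).

To see that this plan is well defined, we prove by induction that

$$|v_t-p|\le78\gamma,\qquad h_t=\alpha\,\mathbf e_1B_w\ \text{ for some word }w\text{ and some }|\alpha|\le10\gamma.\tag{10}$$

These relations hold at $t=-1$. They imply $|u_t-p|=|\alpha|\psi(w)\le\gamma$, and hence $u_t\in[-1,1]$. We check that each type of signal preserves them.

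- A letter leaves $v$ and $|\alpha|$ unchanged and extends $w$.
- A start signal gives $|v'-p|\le78\gamma$ and $|\alpha|=|u-v|/8\le79\gamma/8$.
- A leak gives $h'=0$, together with $0\le1-v'\le39(1-u)$ and $0\le1+v'\le1+u$. If $p\ge0$, then $1-u\le2\gamma$, so both $1-v'$ and $1-p$ lie in $[0,78\gamma]$. If $p<0$, then both $1+v'$ and $1+p$ lie in $[0,2\gamma]$.
- A blank gives $h'=0$. By Equations (8) and (9), $\sum_y\Pr(y)(v'_y-p)=0$. The blank has probability at least $1/2$, so $|v'_{\rm blank}-p|$ is at most the largest of the other deviations.

This proves (10).

By Step 1, $s_{t+1}$ has law $x(\cdot)$ given $\mathcal G_t$ for every $t\ge-1$, where $\mathcal G_{-1}$ is trivial. The event $s_{t+1}=\star$ is conditionally independent of $y_t$. By Equations (8) and (9), the conditional mean of the action on this event is therefore $p$. At memory states the action has the correct law by construction. Thus $z_{t+1}$ has law $x$ given $\mathcal G_t$, and $x$ is concealed. □

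## 8. Conclusions.

Against an opponent with a finite-state monitor, and under the return assumption, the optimal average regret is the exposure rate of the steady state that is hardest to hide. Regret can vanish exactly when every steady state can be concealed. For memoryless monitors, this reduces to Burke's property and a reachability condition. With one step of delay, the optimal regret can still be approximated, but whether it is zero cannot be decided.

Three questions remain open. First, for monitors with memory and $V=0$, we do not know whether the rate $T^{2/3}$ can be improved. Second, when $V>0$, we have not determined the optimal regret of an agent that cannot see the monitor, or of one that sees only its own rewards. Third, our undecidability proof uses noisy signals, and it does not settle whether $V=0$ is decidable for delayed deterministic observations of the state.

## Appendix. Proofs.

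**Proof of Lemma 4.1.** For each nonempty ambiguous set $U$, fix a word $w_U$ as in Definition 2.3. Let $p_U(\omega)$ be the probability that uniform actions from $\omega_0$ emit $w_U$ and end in $\omega$. Put $\kappa_U=\min_{\omega\in U}p_U(\omega)>0$.

Let $U$ be the support of $b$. The agent repeats the following trial. It waits until the configuration is $\omega_0$, and then plays $|w_U|$ further steps. If these steps emit $w_U$ and end in $\omega\in U$, it stops with probability $\kappa_Ub(\omega)/p_U(\omega)\le1$.

Condition on the entire history up to the start of these $|w_U|$ steps. The probability of stopping at their end in configuration $\omega$ is $\kappa_Ub(\omega)$. On stopping, the signals of these steps are the fixed word $w_U$. Hence $\omega_\tau$ has law $b$ given $\tau$ and all earlier signals.

Let $H$ be the largest expected hitting time of $\omega_0$ under uniform actions. Each trial has expected length at most $H+|w_U|$ and succeeds with probability $\kappa_U$. We may therefore take

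$$C_0=\max_U\frac{H+|w_U|}{\kappa_U}.$$

The sets $U$ and the words $w_U$ can be found by the subset construction, and $H$ by solving a linear system. □

**Proof of Lemma 4.2.** We first show that

$$e_n(x;b)\le e_n(x;b')+C_0\qquad\text{for all }b,b'\in\mathcal B.\tag{11}$$

Starting from $b$, use Lemma 4.1 to reach $b'$ at time $\tau$, and then follow an optimal plan for $e_n(x;b')$. By Jensen's inequality, conditioning on $\tau$ in addition to the signals can only increase each term $\mathbb E\|\xi_t-x\|_{\rm TV}$. With this conditioning, each step before $\tau$ costs at most one, and the later steps cost at most $e_n(x;b')$ in expectation. This proves Equation (11).

Now split the program (2) for $e_{n+j}(x)$ after $n$ steps. Once the first $n$ steps are fixed, the least cost of the remaining steps is

$$\sum_{|w|=n}\Pr(w)\,e_j(x;b_w),$$

where $b_w$ is the law of $\omega_n$ given $w$. Each $b_w$ lies in $\mathcal B$, as does the point mass at $\omega_0$. By Equation (11),

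$$|e_{n+j}(x)-e_n(x)-e_j(x)|\le C_0.$$

Thus $e_n(x)+C_0$ is subadditive and $e_n(x)-C_0$ is superadditive. Fekete's lemma gives the limit, together with $e_n(x)-C_0\le n\bar e(x)\le e_n(x)+C_0$.

The Lipschitz property follows from $|e_n(x)-e_n(x')|\le n\|x-x'\|_{\rm TV}$. □

**Proof of Lemma 4.3.** If $x$ can be concealed, Equation (11) gives $e_n(x)\le C_0$ for all $n$, so $\bar e(x)=0$.

Conversely, suppose that $\bar e(x)=0$. Splitting $jn$ steps into $j$ blocks gives

$$j\inf_{b\in\mathcal B}e_n(x;b)\le e_{jn}(x)\le C_0\qquad\text{for all }j.$$

So the infimum is zero for every $n$. The set $\mathcal B$ is a finite union of faces of a simplex, and is therefore compact. Hence, for every $n$, the program (2) has a solution $q^{(n)}$ of cost zero whose initial distribution lies in $\mathcal B$.

Choose a subsequence along which every coordinate $q^{(n)}_w(\omega,a)$ converges. The limit satisfies all the constraints, has its initial distribution in $\mathcal B$, and has cost zero at every word. It defines a plan that conceals $x$. □

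**Proof of Lemma 5.1.** The maximizers in Equation (6) are strictly positive, because $x^\circ\in X$. The gradient of each objective at its maximizer is therefore orthogonal to $x_{t+1}-x_t$. Subtracting the two resulting identities and applying the Cauchy–Schwarz inequality gives

$$\chi:=\sum_z\frac{(x_{t+1}(z)-x_t(z))^2}{x_t(z)x_{t+1}(z)}=\eta\langle r_t,x_{t+1}-x_t\rangle\le\eta\sqrt\chi.$$

Hence $\chi\le\eta^2$ and $\langle r_t,x_{t+1}-x_t\rangle\le\eta$. Each ratio $\rho=x_{t+1}(z)/x_t(z)$ satisfies $|\log\rho|\le|\rho^{1/2}-\rho^{-1/2}|\le\eta$.

For positive $\tilde x\in X$, induction on $T$ using the optimality of the leaders gives

$$\eta\sum_{t<T}\langle r_t,\tilde x-x_{t+1}\rangle\le\sum_z\log\frac{x_0(z)}{\tilde x(z)}.$$

Given $x\in X$, take $\tilde x=(1-1/T)x+x_0/T$. The right-hand side is then at most $|Z|\log T$, and replacing $\tilde x$ by $x$ changes the total reward by at most one. □

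**Proof of Lemma 5.2.** We may assume that $|S|\ge2$. Put $\nu=\nu_{x^\circ}$ and discard the signals with $\nu(y)=0$, which never occur. By Condition 3.1, the matrices

$$G_y(s',s)=\frac{\sum_a x^\circ(s,a)K(s',y\mid s,a)}{\pi(s')\nu(y)}$$

are stochastic. In particular, every state can be entered with every signal, and hence by a path that emits any given word.

We next show that $S$ is ambiguous, by a merging argument familiar from the theory of primitive sets of matrices (cf. Protasov and Voynov [22]). Maintain a set $U$ and a word $w$ such that every state is reachable from some element of $U$ by a path that emits $w$. Start with $U=S$ and the empty word.

While $|U|\ge2$, pick two elements of $U$ and a word $w'$ along which both are reachable from $s_0$. Replace these two elements by $s_0$, replace every other element by one of its predecessors along $w'$, and replace $w$ by $w'w$. The set shrinks each time, and the process ends with $U=\{s_0\}$. Call the final word $w^*$.

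For a word $w=y_0\cdots y_{j-1}$, write $G_w=G_{y_{j-1}}\cdots G_{y_0}$ and $\nu(w)=\prod_i\nu(y_i)$. Let $\operatorname{osc}(G)$ be the largest total variation distance between two rows of a stochastic matrix $G$. This coefficient is submultiplicative. Column $s_0$ of $G_{w^*}$ is positive, so $\operatorname{osc}(G_{w^*})\le1-\kappa$ for some $\kappa>0$.

Finally, $Q_s(w,s')=\nu(w)\pi(s')G_w(s',s)/\pi(s)$. Cutting words into blocks of length $|w^*|$, we obtain

$$\varphi_L\le\frac1{\pi_{\min}}\sum_{|w|=L}\nu(w)\operatorname{osc}(G_w)\le\frac1{\pi_{\min}}\big(1-\kappa\,\nu(w^*)\big)^{\lfloor L/|w^*|\rfloor}.\qquad\square$$

**Proof of Corollary 6.1.** Necessity follows from Corollary 4.1. Suppose that $V=0$, so that every steady state can be concealed. We modify Algorithm 1. Put

$$n_k=\lceil k^{1/3}\rceil,\qquad\epsilon_k=k^{-1/3},\qquad\tilde x_k=(1-\epsilon_k)x_k+\epsilon_kx^\circ.$$

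In phase $k$, use Lemma 4.1 to manufacture a distribution from which $\tilde x_k$ can be concealed. Let $\tau_k$ be the time that this takes. Then follow the concealing plan for $n_k$ steps, and update $x_k$ with

$$\hat g_k(z)=\sum_{t\in\text{run }k}\frac{r_t(z_t)\,\mathbf 1_{\{z_t=z\}}}{\tilde x_k(z)}$$

in place of $g_k$.

During the run, $z_t$ has law $\tilde x_k$ given the history before the phase, the opponent's randomization, $\tau_k$, and the signals so far. These data determine $r_t$. Hence $W_j=\sum_{k\le j}(g_k-\hat g_k)$ is a martingale.

The number of visits to $z$ in run $k$ is at most $n_k$ and has conditional mean $n_k\tilde x_k(z)$. Therefore

$$\mathbb E\|\hat g_k\|_2^2\le\sum_z\frac{n_k^2}{\epsilon_kx^\circ(z)}=O(k).$$

The reward earned in the run is exactly $\langle\hat g_k,\tilde x_k\rangle$. For $x\in X$,

$$\langle g_k,x\rangle-\langle\hat g_k,\tilde x_k\rangle\le\langle g_k-\hat g_k,x\rangle+\langle\hat g_k,x-x_k\rangle+\epsilon_k\langle\hat g_k,x_k\rangle.$$

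The number of runs begun before step $T$ is at most a deterministic $J_T=\Theta(T^{3/4})$. Applying Equation (4) to the vectors $\hat g_k$, and completing the last run as before, gives

$$R_T\le2J_T+\sum_{k\le J_T+1}\Big(\tau_k+\frac{\|\hat g_k\|_2^2}{2k}+\epsilon_k\langle\hat g_k,x_k\rangle\Big)+\max_{j\le J_T}\|W_j\|_2.$$

The summands are nonnegative and have bounded expectations. The increments of $W$ have second moments $O(k)$. Doob's inequality gives $\mathbb E[R_T]=O(J_T)$.

The series $\sum_k k^{-4/3}$ and $\sum_k k\cdot k^{-8/3}$ converge. As in the proof of Theorem 4.1, the right-hand side is therefore almost surely $o(J_T^{4/3})=o(T)$. □

**Proof of Lemma 7.1.** For nonblank $y$, the construction gives $K(\star,y\mid z)=\frac12\sum_{s'}K(s',y\mid z)$. Since $P(\star\mid z)=1/2$, the same holds for the blank. This proves the first claim.

Given a leak, the current state is $\star$ and the posterior odds of the action $+1$ are $(1+u):39(1-u)$. The statistic $v'$ is the posterior mean of the action.

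A start signal leaves the law of the current pair unchanged. Hence $k'$ has mean $\frac12(u/4+v/4)$ and $c'$ has mean $\frac\sigma2(u/4-v/4)$.

A signal $(\ell,\sigma)$ conditions on $s\ne\star$, copies $k$, multiplies $c$ by $\sigma$, and moves $i$ according to $B_\ell$. This gives the three updates.

Equation (8) follows from Equation (7). Under that kernel, $k'$ has mean $\mathbb E[\beta(z)]=(u-hf)/4$, and $c'$ is a fair sign independent of $i'$.

The contributions of the nonblank signals to $\sum_y\Pr(y)h'_y$ either vanish or cancel in pairs $\sigma=\pm1$. Hence $h'_{\rm blank}=0$. □

## References

[1] Abernethy, J., E. Hazan, A. Rakhlin. 2008. Competing in the dark: An efficient algorithm for bandit linear optimization. *Proc. 21st Conf. Learning Theory*.

[2] Aldous, D., P. Diaconis. 1987. Strong uniform times and finite random walks. *Adv. Appl. Math.* **8**(1) 69–97.

[3] Arora, R., O. Dekel, A. Tewari. 2012. Online bandit learning against an adaptive adversary: From regret to policy regret. *Proc. 29th Internat. Conf. Machine Learning*.

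[4] Auer, P., N. Cesa-Bianchi, Y. Freund, R. E. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* **32**(1) 48–77.

[5] Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6**(1) 1–8.

[6] Burke, P. J. 1956. The output of a queuing system. *Oper. Res.* **4**(6) 699–704.

[7] Cesa-Bianchi, N., O. Dekel, O. Shamir. 2013. Online learning with switching costs and other adaptive adversaries. arXiv:1302.4387.

[8] Cesa-Bianchi, N., G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press, New York.

[9] Chandrasekaran, G., A. Tewari. 2023. Learning in online MDPs: Is there a price for handling the communicating case? *Proc. 39th Conf. Uncertainty in Artificial Intelligence*.

[10] Condon, A., R. J. Lipton. 1989. On the complexity of space bounded interactive proofs. *Proc. 30th IEEE Sympos. Foundations of Computer Science*, 462–467.

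[11] Dai, Y., H. Luo, L. Chen. 2022. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. arXiv:2205.13451.

[12] Dick, T., A. György, C. Szepesvári. 2014. Online learning in Markov decision processes with changing cost sequences. *Proc. 31st Internat. Conf. Machine Learning*.

[13] Even-Dar, E., S. M. Kakade, Y. Mansour. 2009. Online Markov decision processes. *Math. Oper. Res.* **34**(3) 726–736.

[14] Geulen, S., B. Vöcking, M. Winkler. 2010. Regret minimization for online buffering problems using the weighted majority algorithm. *Proc. 23rd Conf. Learning Theory*.

[15] Hannan, J. 1957. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, Vol. 3. Princeton University Press, Princeton, NJ, 97–139.

[16] Kaijser, T. 1975. A limit theorem for partially observed Markov chains. *Ann. Probab.* **3**(4) 677–696.

[17] Kelly, F. P. 1979. *Reversibility and Stochastic Networks*. Wiley, Chichester, UK.

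[18] Kulkarni, A., K. Nguyen, W. Chang, Y. Dai. 2026. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214.

[19] Madani, O., S. Hanks, A. Condon. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* **147**(1–2) 5–34.

[20] Mannor, S., N. Shimkin. 2003. The empirical Bayes envelope and regret minimization in competitive Markov decision processes. *Math. Oper. Res.* **28**(2) 327–345.

[21] Neu, G., A. György, C. Szepesvári, A. Antos. 2014. Online Markov decision processes under bandit feedback. *IEEE Trans. Automatic Control* **59**(3) 676–691.

[22] Protasov, V. Yu., A. S. Voynov. 2012. Sets of nonnegative matrices without positive products. *Linear Algebra Appl.* **437**(3) 749–765.

[23] Renault, J. 2012. The value of repeated games with an informed controller. *Math. Oper. Res.* **37**(1) 154–179.

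[24] Rustichini, A. 1999. Minimizing regret: The general case. *Games Econom. Behav.* **29**(1–2) 224–243.

[25] Shimkin, N., A. Shwartz. 1993. Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Trans. Automatic Control* **38**(1) 84–95.

[26] Yu, J. Y., S. Mannor, N. Shimkin. 2009. Markov decision processes with arbitrary reward processes. *Math. Oper. Res.* **34**(3) 737–757.

[27] Zhang, M. 2026. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.

[28] Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *Proc. 20th Internat. Conf. Machine Learning*.
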